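# Collaborative Filtering Bandits with Item Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In a collaborative filtering bandit, each item splits the $n$ users into at most $m$ clusters of equal expected payoff, and the catalog induces at most $g$ distinct partitions. We ask what this structure is worth when items are arbitrary vectors in $\mathbb R^d$ and no gap between clusters is assumed. Without the structure, the minimax regret over $T$ rounds has order $d\sqrt{nT}$, which is $\sqrt d$ times the regret for one-hot items. We show that for fixed $m$ this price of features is reduced or removed, although the payoff matrix may have full rank. The minimax regret is $\widetilde\Theta(\sqrt{d(n+d)T})$ for every polynomially bounded $g\ge d$. With no restriction on $g$, it is $\widetilde O(d^{3/4}\sqrt{nT})$ once $n\ge d^{3/2}$, and $\widetilde\Theta(\sqrt{dnT})$ once $n\ge d^m$. The exponent $3/4$ comes from a co-clustering theorem: a real matrix of rank $r$ with at most $m$ distinct entries per column has a submatrix with constant columns and density $\exp(-O(m^3\sqrt r\log r))$. For $m\ge3$, the previous exponent was linear in $r$.

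## 1 Introduction

A recommender system serves many users from one catalog, and relies on the feedback of some users being informative about others. Bandit models usually express this by dividing the users into a few fixed groups, or by placing their profiles in a subspace of small dimension.

Li, Karatzoglou and Gentile [15] proposed a weaker assumption. Users react to any one item in only a few ways, but the grouping may change from item to item. They formulated this model for items with $d$ features, and proved a regret bound for one-hot items, that is, for the standard basis of $\mathbb R^d$. Their bound describes the regime in which the clusters have already been recovered, after a time that depends on the gap between clusters.

Features make a difference when the catalog is large, for instance when advertisements are assembled from components. With $n$ unrelated users, the minimax regret has order $\sqrt{dnT}$ for one-hot items and $d\sqrt{nT}$ for general items. The extra $\sqrt d$ pays for choosing among exponentially many candidates. We ask: *does item-dependent clustering remove this price of features, even if the clusters are too close to be recovered?* Dimension reduction cannot answer this, since two clusters per item and $d$ partitions already allow the profiles to span $\mathbb R^d$.

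In this paper we show that it does, fully in two regimes and partly in a third. For a fixed number $m\ge2$ of clusters per item and large $T$, the rates are as follows.

| Assumption | Minimax regret |
|---|---|
| No clustering (known) | $\widetilde\Theta(d\sqrt{nT})$ |
| $d\le g\le (ndT)^{O(1)}$ partitions | $\widetilde\Theta(\sqrt{d(n+d)T})$ |
| No bound on $g$, and $n\ge d^{3/2}$ | $\widetilde O(d^{3/4}\sqrt{nT})$ |
| No bound on $g$, and $n\ge d^m$ | $\widetilde\Theta(\sqrt{dnT})$ |

All three upper bounds come from one algorithm. Its regret depends on how many bits are needed to name a nearly optimal item for every user. Unrelated users need about $d$ bits each. We prove that a large clustered population needs only $\widetilde O(\sqrt d)$ bits per user, whatever the catalog and the number of partitions, and that this exponent is optimal.

Our results are statistical. The algorithm is not computationally efficient, and we report no experiments. When $g$ is unrestricted and $n<d^m$, our upper and lower bounds on regret do not match.

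## 2 Learning Model

Let $\mathcal I\subset\mathbb R^d$ be a known finite catalog, of any size. Each user $i\in\{1,\dots,n\}$ has an unknown profile $u_i\in\mathbb R^d$. Items and profiles have Euclidean norm at most one, and $U$ is the $n\times d$ matrix with rows $u_i^\top$.

An item $x$ partitions the users according to the value of $u_i^\top x$. Following [15], we call $U$ *$(m,g)$-clustered* if each of these partitions has at most $m$ classes and at most $g$ distinct partitions occur. We write $g=\infty$ when the second condition is dropped. The partitions are unknown, and the values of different classes may be arbitrarily close.

In round $t$, a user $i_t$ is drawn uniformly, and a nonempty list $C_t\subseteq\mathcal I$ is drawn from an unknown distribution $\mathcal D$. The two draws are independent of each other and of the past. This includes lists made of a fixed number of i.i.d. items, as well as the case $C_t=\mathcal I$. The learner picks $\bar x_t\in C_t$ and observes $a_t=u_{i_t}^\top\bar x_t+\epsilon_t$, where $\epsilon_t$ is conditionally centered and $1$-subgaussian. Its regret is
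$$
R_T=\mathbb E\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in C_t}u_{i_t}^\top x-u_{i_t}^\top\bar x_t .
$$
We denote by $R^*$ the minimax regret over $(m,g)$-clustered matrices, list distributions and noise laws, for the worst catalog. The learner knows $n,d,m,T\ge2$ and the upper bound $g$.

Logarithms are natural, and $\widetilde O$ hides fixed powers of $\log(ndmT)$. We repeatedly use the following fact: for $\eta\le R$, any subset of a $k$-dimensional ball of radius $R$ contains an $\eta$-net of itself with at most $(3R/\eta)^k$ points.

## 3 Related Work

Online clustering of bandits was introduced in [10], and item-dependent clusterings were studied in [15, 9]. Their guarantees depend on a gap and on regularity of the item distribution. Gap-free bounds for one partition and one-hot items are given in [21, 14, 18].

With features, independent linear bandits achieve $\widetilde O(d\sqrt{nT})$ [1]. They achieve $\widetilde O(\sqrt{dnT})$ if the lists have polynomial length [5], so our question concerns longer lists. For profiles spanning a $k$-dimensional subspace, and users served in parallel, [12] obtains $\widetilde O(\sqrt{kd(n+d)T})$. In our model the rank can equal $\min\{n,d\}$ as soon as $g\ge d$, and that bound then gives no improvement over independent learners. Theorem 1 replaces the rank by $m+\log g$. We know of no earlier gap-free bound below $d\sqrt{nT}$ in this range.

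Matrices with at most $m$ values per column were studied by Singer and Sudan [23] under the name *$m$-listable*. For $m=2$ and rank $r$, Lovett's theorem [17] gives a submatrix with constant columns and density $2^{-\widetilde O(\sqrt r)}$. Singer and Sudan point out that already for $m=3$ nothing better than the generic $2^{-O(r)}$ was known. Bounded integer entries are treated in [13]. Theorem 3 allows arbitrary real values, which may differ between columns, and trades rows against columns. Its proof combines Rothvoss's rounding [22] with the cleaning step of Gavinsky and Lovett [8], applied to a polynomial in the entries.

We also borrow policy elimination [7], exploration that ignores current payoffs [24], embeddings of unions of subspaces [4], the triangular criterion for polynomials [3], and rank halving [20]. Our decomposition of the catalog is a linear-algebraic analogue of the density-restoring partitions of [11].

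## 4 The Algorithm

An *assignment* for a list $C$ is a tuple $f=(f_1,\dots,f_n)\in C^n$. It *serves* $U$ if
$$
u_i^\top f_i\ge\max_{x\in C}u_i^\top x-1/T\qquad\text{for every }i.
$$
A *cover* for $C$ is a set of assignments such that every $(m,g)$-clustered $U$ is served by one of them. Fix a smallest cover $F(C)$ for each list, and put
$$
h=\max_C\log|F(C)|,\qquad \beta=1+\sqrt{2\bigl(h+\log(2T^2)\bigr)/n}.
$$

The algorithm eliminates assignments from these covers and never estimates a partition. It starts with $F_1(C)=F(C)$ and breaks ties by a fixed rule. Epoch $s=1,2,\dots$ lasts $2^s$ rounds and proceeds as follows.

1. Reset $M_i=I$ and $b_i=0$ for all users. At any time, define
$$
\mathrm{CB}(f)=\Bigl(\frac1n\sum_i f_i^\top M_i^{-1}f_i\Bigr)^{1/2}.
$$
2. In round $t$, choose $f\in F_s(C_t)$ maximizing $\mathrm{CB}(f)$, and recommend $\bar x_t=f_{i_t}$. Add $\bar x_t\bar x_t^\top$ to $M_{i_t}$ and $a_t\bar x_t$ to $b_{i_t}$.
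3. At the end of the epoch, set
$$
\hat\mu_s(f)=\frac1n\sum_i f_i^\top M_i^{-1}b_i,\qquad \omega_s(C)=\max_{f\in F_s(C)}\mathrm{CB}(f).
$$
For every list $C$, let $F_{s+1}(C)$ consist of those $f\in F_s(C)$ whose estimate $\hat\mu_s(f)$ is within $2\beta\omega_s(C)$ of the largest estimate in $F_s(C)$.

Each user has a separate least-squares estimate, as in [15]. Collaboration takes place in Step 3, where the errors of different users average out.

## 5 Regret Analysis

**Theorem 1.** *The algorithm has regret $\widetilde O(\sqrt{dTH})$, where*
$$
H=\min\Bigl\{(m+\log g)(n+d),\quad m^3n\sqrt d+md^2,\quad mn+d^m\Bigr\}.
$$

**Theorem 2.** *Let $k$ be an integer with $1\le k\le\min\{m-1,n,d/2\}$ and $d^k\le g$. If $T\ge kd(n+d)$, then $R^*=\Omega(\sqrt{kd(n+d)T})$.*

Taking $k=1$ gives the lower bounds for clustered users in the table. Taking $k=m-1$ shows that, for $m\le\min\{n,d/2\}$, the dependence on $m$ is also right in two cases:

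- If $g=d^m$, then $R^*=\widetilde\Theta(\sqrt{md(n+d)T})$.
- If $g=\infty$ and $n\ge d^m$, then $R^*=\widetilde\Theta(\sqrt{mdnT})$. In a large population, the price of features is therefore $\sqrt m$ in place of $\sqrt d$.

The instances behind Theorem 2 have gaps that shrink with $T$, so the theorem is consistent with guarantees for a fixed gap. Theorem 1 follows from Lemma 1 and the three bounds on $h$ in Lemmas 2, 3 and 5.

### 5.1 From covers to regret

**Lemma 1.** $R_T=O\bigl(\sqrt{dT(n+h+\log T)\log T}\bigr)$.

*Proof.* Let $\mu(f)=\frac1n\sum_i u_i^\top f_i$. At the end of epoch $s$,
$$
\hat\mu_s(f)-\mu(f)=\frac1n\sum_{t\text{ in epoch }s}\epsilon_t\,f_{i_t}^\top M_{i_t}^{-1}\bar x_t-\frac1n\sum_i f_i^\top M_i^{-1}u_i .
$$
Since $M_i\succeq I$, Cauchy–Schwarz bounds the last term in absolute value by $\mathrm{CB}(f)$.

Condition on the earlier epochs and on the users and lists of epoch $s$. This determines all recommendations in the epoch. The first term is then subgaussian with variance proxy
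$$
\frac1{n^2}\sum_i f_i^\top M_i^{-1}(M_i-I)M_i^{-1}f_i\le\frac{\mathrm{CB}(f)^2}{n}.
$$
Fix a list $C$. By a union bound, with probability at least $1-1/T$ we have $|\hat\mu_s(f)-\mu(f)|\le\beta\,\mathrm{CB}(f)$ for all $f\in F(C)$ at the end of every epoch. On this event a maximizer $f^*$ of $\mu$ over $F(C)$ is never eliminated, and every $f\in F_{s+1}(C)$ satisfies $\mu(f)\ge\mu(f^*)-4\beta\omega_s(C)$.

The list $C_t$ is independent of the past, and the assignment chosen in round $t$ does not depend on $i_t$. Since $r_t\le2$, each round of epoch $s+1$ satisfies
$$
\mathbb E\,r_t\le 3/T+4\beta\,\mathbb E\,\omega_s(C),\tag{1}
$$
where $C\sim\mathcal D$ is an independent list.

Within an epoch $\mathrm{CB}$ only decreases. Hence, for each round $t$ of a completed epoch $s$, and with the matrices as they stand before that round,
$$
\mathbb E\,\omega_s(C)^2\le\mathbb E\max_{f\in F_s(C_t)}\mathrm{CB}(f)^2=\mathbb E\,\bar x_t^\top M_{i_t}^{-1}\bar x_t .
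$$
An update multiplies $\det M_{i_t}$ by $1+\bar x_t^\top M_{i_t}^{-1}\bar x_t$, and $y\le2\log(1+y)$ on $[0,1]$. So these quadratic forms sum to at most $2nd\log(1+T)$ over the epoch. It follows that $\mathbb E\,\omega_s(C)^2\le2^{1-s}nd\log(1+T)$. Summing (1) gives $R_T=O(\beta\sqrt{ndT\log T})$. ∎

### 5.2 Few partitions

**Lemma 2.** $h=O\bigl((m+\log g)(n+d)\log(nT)\bigr)$.

*Proof.* The vector $Ux\in\mathbb R^n$ is constant on the classes induced by $x$. Hence all vectors $U(x-x')$ with $x,x'\in\mathcal I$ lie in a union of at most $g^2$ subspaces of dimension at most $2m$.

A standard Gaussian $r\times k$ matrix has least singular value at least $\sqrt r-\sqrt k-y$ with probability at least $1-e^{-y^2/2}$ [6]. Take $y^2=2\log(2g^2)$ and $r=\lceil4(\sqrt{2m}+y)^2\rceil$. Let $G$ be an $r\times n$ matrix with independent $N(0,1/r)$ entries. By a union bound and Markov's inequality, with positive probability $\|G\|_F\le2\sqrt n$ and $\|Gv\|\ge\|v\|/2$ on all these subspaces. For such a $G$, the matrix $Z=GU$ satisfies $\|Z\|_F\le2n$ and
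$$
\|U(x-x')\|\le2\|Z(x-x')\|\qquad(x,x'\in\mathcal I).\tag{2}
$$

Let $x_i$ be optimal in $C$ for user $i$, and put $\eta=1/(8T)$. From fixed $\eta$-nets of balls of radius $2n$, choose $\tilde Z$ close to $Z$ and $y_i$ close to $Zx_i$. Let $f_i$ minimize $\|\tilde Zx-y_i\|$ over $x\in C$. The minimum is at most $2\eta$, so $\|Z(f_i-x_i)\|\le4\eta$. By (2), $f$ serves $U$.

The assignment depends only on $(\tilde Z,y_1,\dots,y_n)$. This tuple takes at most $(48nT)^{r(n+d)}$ values, and $r=O(m+\log g)$. ∎

### 5.3 Many users

**Lemma 3.** *For every clustered $U$, each list has a subset of at most $2d^{m-1}$ items that contains an optimal item for every user. Consequently $h=O(mn\log d+d^m\log T)$.*

*Proof.* Let $v_i=\max_{x\in C}u_i^\top x$. Having chosen $x_1,\dots,x_{l-1}$, consider the users for whom none of these items is optimal. If there are any, let $j_l$ be one with the largest $v_{j_l}$, and let $x_l$ be optimal for $j_l$. For $l'>l$ we then have
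$$
u_{j_{l'}}^\top x_l<v_{j_{l'}}\le v_{j_l}.
$$
Let $Q_l(u)$ be the product of $u^\top x_l-v$ over the distinct expected payoffs $v\ne v_{j_l}$ of item $x_l$. This polynomial has degree at most $m-1$. It is nonzero at $u_{j_l}$ and vanishes at $u_{j_{l'}}$ for all $l'>l$. The $Q_l$ are therefore linearly independent, and their number is at most $\sum_{k<m}d^k\le2d^{m-1}$.

To specify an assignment serving $U$, replace each $x_l$ by the nearest point of a fixed $(1/T)$-net of $C$, which has at most $(3T)^d$ points. Then give each user an index $l$. ∎

### 5.4 Large co-clusters

To remove the dependence on $g$ for smaller populations, we need a large set of profiles that agree on a large set of items. The two sizes must be controlled separately.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $B$ be a real matrix of rank at most $r$, with at most $m$ distinct entries in each column. Let $a,b\ge1$ satisfy $ab=r$, and let $L\ge c_0m^3\log(2r)$. Then $B$ has a submatrix with constant columns that contains at least a fraction $e^{-La}$ of the rows and at least a fraction $e^{-Lb}$ of the columns.*

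The choice $a=b=\sqrt r$ gives the statement in the abstract.

*Proof.* It suffices to keep fractions $e^{-La/m}$ of the rows and $e^{-Lb/m}$ of the columns, in such a way that every surviving nonconstant column loses a value. Repeating this $m-1$ times proves the theorem.

*Normalization.* From each nonconstant column, subtract the midpoint of the largest gap between consecutive values, and divide by the range of the column. Replace each constant column by the all-ones vector. The resulting matrix $B'$ has rank at most $r+1$, and $1/(2m)\le|B'_{ij}|\le1$. Negating $B'$ if necessary, assume that at least half of its entries are positive. It is enough to find an all-positive submatrix of the required size.

A matrix of rank at most $k$ with entries in $[-1,1]$ can be written as $(p_i^\top q_j)$ with $\max_i\|p_i\|\cdot\max_j\|q_j\|\le\sqrt k$ [16, 22]. After scaling, and padding with two extra coordinates, we obtain unit vectors with $p_i^\top q_j=B'_{ij}/\sqrt{r+1}$. These inner products have absolute value at least $1/(3m\sqrt r)$.

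*Rounding.* Assume $a\le b$; otherwise exchange rows and columns in this step. Put $\tau=\sqrt{b/a}$ and draw a standard Gaussian vector $\xi$. Keep row $i$ if $\xi^\top p_i\ge0$, and keep column $j$ if $\xi^\top q_j\ge\tau$. A row is kept with probability $1/2$, and a column with probability $\kappa\ge e^{-3\tau^2}$.

Write $\theta=p_i^\top q_j$, and let $\Phi$ be the normal distribution function. Given $\xi^\top q_j=y\ge\tau$, row $i$ is kept with probability $\Phi(\theta y/\sqrt{1-\theta^2})$. For a positive entry this is at least $1/2$. For a negative entry, since $\tau/\sqrt r=1/a$, it is at most
$$
\Phi\Bigl(-\frac1{3ma}\Bigr)\le\frac12-\frac1{9ma}\le\frac12e^{-2/(9ma)}.
$$

Let $D=(r+1)^m$ and $\delta=1/(4D)$. Intersect $J=\lceil5ma\log(4/\delta)\rceil$ independent selections. Let $\alpha$ and $\alpha'$ be the fractions of rows and columns kept. Let $w_+$ and $w_-$ be the numbers of positive and negative entries kept, divided by the total number of entries. With $\pi=(\kappa/2)^J$, we have $\mathbb Ew_+\ge\pi/2$ and $\mathbb Ew_-\le\pi\delta/8$. Hence
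$$
\mathbb E\Bigl[w_+-\frac{w_-}{\delta}-\frac{\kappa^J\alpha}{8}-\frac{2^{-J}\alpha'}8\Bigr]\ge\frac\pi8>0 .
$$
Fix an outcome for which the bracket is positive. Since $w_+\le\alpha\alpha'$, it has $\alpha>2^{-J}/8$ and $\alpha'>\kappa^J/8$, and less than a fraction $\delta$ of its entries are negative.

*Cleaning.* Let $Q_{ij}$ be the product of $B_{ij}-v$ over the distinct values $v$ of column $j$ that became positive in $B'$. Then $Q_{ij}=0$ exactly when $B'_{ij}>0$. Each column of $Q$ is an entrywise polynomial of degree at most $m$ in a basis of the columns of $B$, so $Q$ has rank at most $D$.

Restrict $Q$ to the selected submatrix. At least half of its rows have at most a fraction $2\delta$ of nonzero entries. Keep those rows, and choose at most $D$ of them that span them all. Delete every column in which a chosen row is nonzero. At least half of the columns remain, and $Q$ vanishes on what is left.

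Finally, $J=O(m^2a\log(2r))$ and $\tau^2J=O(m^2b\log(2r))$, which gives the required sizes. ∎

From now on $L=c_0m^3\log(2d)$, with $c_0$ sufficiently large. For a subspace $V\subseteq\mathbb R^d$ and a set $W$ of items, let
$$
\mathrm{rk}_V(W)=\dim(V+\operatorname{span}W)-\dim V .
$$
Call a nonempty $W$ *$\rho$-spread over $V$* if every nonempty $W'\subseteq W$ satisfies
$$
\mathrm{rk}_V(W)-\mathrm{rk}_V(W')\le\rho\log\bigl(|W|/|W'|\bigr).\tag{3}
$$
The left side can only decrease when $V$ grows, so $W$ is then $\rho$-spread over every larger subspace. The next lemma shows that a spread set of items is compatible with very few profiles.

**Lemma 4.** *Let $W$ be $\rho$-spread over $V$, with $\rho\ge1$, and let $Y\subseteq W$ satisfy $|Y|\ge e^{-L}|W|$. Let $\mathcal A$ be a finite nonempty set of linear functionals on $V+\operatorname{span}Y$ that agree on $V$ and take at most $m$ values at each $x\in Y$. Then $\log|\mathcal A|=O(\rho L^2\log d)$.*

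*Proof.* Let $r\le d$ be the affine dimension of $\mathcal A$, and fix $\varphi_0\in\mathcal A$. The matrix with entries $(\varphi-\varphi_0)(x)$, for $\varphi\in\mathcal A$ and $x\in Y$, has rank $r$, distinct rows, and at most $m$ values per column.

If $r\ge4\rho L$, apply Theorem 3 with $a=4\rho L$ and $b=r/a$. At least a fraction $e^{-4\rho L^2}$ of the functionals agree on some $Y'\subseteq Y$ with $|Y'|\ge e^{-Lb}|Y|$. By (3),
$$
\mathrm{rk}_V(Y)-\mathrm{rk}_V(Y')\le\rho(L+Lb)\le2\rho Lb=r/2 .
$$
These functionals therefore form a set of affine dimension at most $r/2$.

Repeat with this subset of $\mathcal A$ and the same $Y$. After at most $\log_2d$ steps the dimension is some $r<4\rho L$. At that point $r$ columns determine a row, so at most $m^r$ functionals remain. ∎

### 5.5 Arbitrarily many partitions

**Lemma 5.** *For $g=\infty$, $h=\widetilde O(m^3n\sqrt d+md^2)$.*

In outline, we spend about $\sqrt d$ bits per user to place that user's best item in a spread set. If this set has small rank, a few coordinates finish the description. If it has large rank, Lemma 4 lets us describe *all* profiles on its span cheaply. The second case cannot occur often, because there are only $d$ dimensions.

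*Proof.* Fix a list $C$ and a $1/(2T)$-net $C_0\subseteq C$ of size $N\le(6T)^d$. Let $x_i$ be the best item of $C_0$ for user $i$.

An encoder who knows $U$ will send messages to a decoder who knows $C_0$, and the decoder will output an assignment serving $U$. Each message is chosen from a finite set determined by the earlier messages. Its *cost* is the logarithm of the size of that set. If the total cost never exceeds $h'$, there are at most $e^{h'}$ transcripts, and so $h\le h'$. All choices that do not depend on $U$ follow fixed rules.

The encoder maintains a vector $z\in\mathbb R^p$ of expected payoffs, which is never transmitted. The decoder knows:

- the length $p$ and a subspace $E\subseteq\mathbb R^p$ containing $z$;
- a subspace $V\subseteq\mathbb R^d$;
- for each user $j$, a linear map that sends $z$ to the functional $x\mapsto u_j^\top x$ on $V$.

Initially $p=0$ and $V=\{0\}$. When a number is appended to $z$, the space $E$ becomes $E\times\mathbb R$.

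*Zero tests.* Given a known finite family $\mathcal H$ of linear forms on $\mathbb R^p$, the decoder can learn which of them vanish at $z$. While some form vanishes at $z$ but not on all of $E$, the encoder names it, and $E$ is intersected with its kernel. The encoder then sends a stop symbol. Now a form of $\mathcal H$ vanishes at $z$ exactly when it vanishes on $E$.

Each message costs $\log(|\mathcal H|+1)$. Each named form lowers $\dim E$, so the number of forms named during the entire encoding is at most the final value of $p$.

*Probing a spread set.* Suppose that the decoder knows a set $W\subseteq C_0$ that is $\rho$-spread over $V$, with $\rho\ge1$. The following three steps replace $V$ by $V+\operatorname{span}W$.

**Step 1: reference users.** Put $D=(d+1)^m$. Every nonempty set $Y$ of items has a *core*: a subset of at least $|Y|/2$ items on which each polynomial of degree at most $m$ either vanishes identically or is nonzero at $|Y|/(2D)$ or more points. To obtain it, repeatedly delete the support of a polynomial that violates this condition. Each deletion lowers the dimension of the space of restricted polynomials, so there are at most $D$ deletions.

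The encoder starts with $Y=W$ and an empty set $P$ of users, and repeats the following. It replaces $Y$ by its core and considers, for each user $j$, the polynomial
$$
Q_j(x)=\prod_{i\in P}(u_j-u_i)^\top x .
$$
If every $Q_j$ vanishes on $Y$, it stops. Otherwise it picks a user $j$ for which this fails, replaces $Y$ by $\{x\in Y:Q_j(x)\ne0\}$, and adds $j$ to $P$.

The users in $P$ have pairwise different expected payoffs on every item of $Y$, so $|P|\le m$ throughout. At the end,
$$
|Y|\ge(2D)^{-m-1}|W|\ge e^{-L}|W|,
$$
and on every item of $Y$, every user agrees with exactly one member of $P$.

The encoder sends $P$ in order. It appends to $z$ the expected payoffs of these users on items of $W$ that form a basis of $V+\operatorname{span}W$ modulo $V$. For $i\in P$ and $x\in W$, the value $u_i^\top x$ is now a known linear form in $z$. A zero test on the differences reveals which members of $P$ agree on which items of $W$. From this the decoder reconstructs $Y$.

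**Step 2: all users on $Y$.** Let $y_1,\dots,y_k\in Y$ be a basis of $V+\operatorname{span}Y$ modulo $V$. For a user $j$ and a label vector $c\in P^k$, let $\varphi_{j,c}$ be the functional that agrees with $u_j$ on $V$ and takes the value $u_{c_l}^\top y_l$ at each $y_l$. Call $c$ *admissible for $j$* if
$$
\varphi_{j,c}(x)\in\{u_i^\top x:i\in P\}\qquad\text{for all }x\in Y.
$$
Each difference $\varphi_{j,c}(x)-u_i^\top x$ is a known linear form in $z$. One zero test, on at most $nm^{d+1}N$ forms, therefore reveals all admissible label vectors.

Different label vectors give different functionals. By Lemma 4, each user has at most $\exp(O(\rho L^2\log d))$ admissible label vectors. One of them gives the user's true functional, and the encoder names it.

**Step 3: the remaining directions.** By (3), at most $\rho L$ further items of $W$ complete the basis. For each of them, the encoder sends the class of every user, at cost $n\log m$, and appends the at most $m$ class values to $z$.

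Apart from its two zero tests, a probe thus costs
$$
O(n\rho L^2\log d+m\log n).\tag{4}
$$
It increases $p$ by at most $2m$ times the increase in $\dim V$. Hence $p\le2md$ at all times.

*The encoding.* Put $K=L\sqrt d$. We maintain a number $s$ and sets $X_i\ni x_i$, known to the decoder, with $\mathrm{rk}_V(X_i)\le s$. Initially $s=d$ and $X_i=C_0$. While $s>K$, put $\rho=s/K$ and perform the following stage.

First, partition each $X_i$ into sets that are $\rho$-spread over $V$. To do so, take a nonempty $W\subseteq X_i$ maximizing $\rho\log|W|-\mathrm{rk}_V(W)$. Comparison with its subsets gives (3), and comparison with $X_i$ gives $|W|\ge e^{-K}|X_i|$. Remove $W$ and repeat on the remainder. This produces at most $e^K(1+\log N)$ parts. The encoder names the part containing $x_i$, which becomes the new $X_i$.

Next, as long as some $X_i$ has $\mathrm{rk}_V(X_i)>s/2$, probe the first such set. This is allowed because the sets remain spread as $V$ grows. When no such set is left, halve $s$.

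After the last stage, $\mathrm{rk}_V(X_i)\le K$ for every $i$. Consider the tuple of orthogonal projections of $u_i$ onto $V+\operatorname{span}X_i$, for $i=1,\dots,n$. It has norm at most $\sqrt n$ and lies in a subspace, known to the decoder, of dimension at most $p+nK$. The encoder specifies it to accuracy $1/(4T)$ using a net.

The decoder chooses $f_i\in X_i$ with the largest approximate payoff. This loses at most $1/(2T)$ against $x_i$, and $x_i$ loses at most $1/(2T)$ against the best item of $C$. Thus $f$ serves $U$.

*The total cost.* There are four contributions.

- There are $O(\log d)$ stages, so naming the parts costs $\widetilde O(nK)$.
- A probe raises $\dim V$ by more than $s/2=\rho K/2$. Hence there are at most $d$ probes, and their parameters $\rho$ sum to at most $2d/K$. Since $K^2=L^2d$, the costs (4) sum to $O(nK\log d+md\log n)$.
- The zero tests use at most $2md+2d$ messages, each of cost $O(d\log(mT)+\log n)$.
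- The final net costs $\widetilde O(md+nK)$.

The sum is $\widetilde O(nK+md^2)$, as claimed. ∎

This completes the proof of Theorem 1.

### 5.6 Lower bounds

*Proof of Theorem 2.* We apply the change of measure of [2] to a product instance. Take $\ell$ disjoint blocks of $b\ge2$ coordinates. An item has one entry equal to $\ell^{-1/2}$ in each block, and zeros elsewhere. Every list is the whole catalog, and the noise is standard Gaussian.

Divide the users into $J\le\min\{n,T\}$ groups of nearly equal size. Each group independently draws a uniform item $x^*$, and its members have profile $\ell\varepsilon x^*$, where $\varepsilon=\frac18\sqrt{bJ/T}$. The profiles have norm at most one if $T\ge\ell^2bJ$. Every block in which a recommendation differs from $x^*$ contributes $\varepsilon$ to the regret.

Fix a group $j$ and a block. Condition on the arrivals and on all other hidden choices. Let $T_j$ be the number of visits of the group, and let $N_e$ count those in which coordinate $e$ of the block is chosen. Let $\mathbb P_e$ be the law when $e$ is the correct coordinate, and $\mathbb P_0$ the law when this block of the group's profile is set to zero. Then $\mathrm{KL}(\mathbb P_0,\mathbb P_e)=\varepsilon^2\mathbb E_0N_e/2$. The inequalities of Pinsker and Jensen give
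$$
\frac1b\sum_e\mathbb E_eN_e\le\frac{T_j}b+\frac{\varepsilon T_j}2\sqrt{\frac{T_j}b}.
$$
The variable $T_j$ is binomial with mean at most $2T/J$. Hence $\mathbb ET_j^2\le6(T/J)^2$ and $\mathbb ET_j^{3/2}\le4(T/J)^{3/2}$. Summing over groups and blocks, the average regret is at least
$$
\ell\varepsilon\Bigl(\frac T2-2\varepsilon T\sqrt{\frac T{bJ}}\Bigr)=\frac{\ell\sqrt{bJT}}{32}.\tag{5}
$$

First take $J=n$, $\ell=k$ and $b=\lfloor d/k\rfloor$. Each item has at most $k+1\le m$ expected payoffs, and there are at most $d^k\le g$ items. So the instance is $(m,g)$-clustered, and (5) is $\Omega(\sqrt{kdnT})$.

Next take $J=k$, $\ell=\lfloor d/2\rfloor$ and $b=2$. There are at most $k$ profiles, and hence at most $k^k\le g$ partitions. Now (5) is $\Omega(d\sqrt{kT})$. The larger of the two bounds proves the theorem. ∎

With $J=n$, the second instance gives the known bound $\Omega(d\sqrt{nT})$ for users without clustering.

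Finally, the term $n\sqrt d$ in Lemma 5 is necessary, as the designs of [19] show. Let $d=q^2$ with $q$ prime, and identify the coordinates with $\mathbb F_q^2$. Fix $2\le k<q$, and take one user for each polynomial of degree at most $k$, so that $n=q^{k+1}\ge d^{3/2}$. The items are all vectors with entries $\pm q^{-1/2}$ on the graph of one such polynomial and zeros elsewhere. Each profile is an arbitrary item supported on that user's own graph.

Two graphs share at most $k$ points, so all $2^{qn}$ populations are $(2k+2,\infty)$-clustered. If $T>q$, the only item within $1/T$ of optimal for user $i$ is $u_i$ itself. Thus every cover for the full catalog has at least $2^{n\sqrt d}$ members.

## 6 Conclusions

Item-dependent clustering lowers the regret of linear bandits with no gap, no low rank, and no recovery of the clusters. For a fixed number of clusters per item and at least $d$ users, general features cost no more than one-hot items, up to logarithmic factors, if the number of partitions is polynomial or if $n\ge d^m$. With no bound on the number of partitions, the price of features is at most $\widetilde O(d^{1/4})$ once $n\ge d^{3/2}$.

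We do not know whether this last factor can be removed. The example in Section 5.6 shows that smaller covers cannot remove it, so an improvement would have to come from the exploration scheme or its analysis. It also remains open whether an efficient algorithm, given a linear optimization oracle for the lists, can attain any of these rates.
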